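\documentclass[a4paper,11pt]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.3cm,bottom=2.3cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{A short proof of the asymptotic generalisation error of online learning
  in over-parameterised neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A two-layer network that learns online from a noisy teacher pays for every
  hidden unit it does not need. Goldt, Advani, Saxe, Krzakala and Zdeborov\'a
  computed this cost at small noise and finite learning rate, by expanding eight
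  differential equations with computer algebra. Here we prove their result by
  hand, using one Gaussian integral and a $2\times2$ linear system. Their
  rational function, originally more than two pages long, now takes three lines.
  Its growth with the size of the student can be read off directly. We also
  control the remainder, and show that the underlying fixed point exists exactly
  when the learning rate lies below the first pole of this function.
\end{abstract}

\section{Introduction}\label{sec:intro}

Large neural networks often generalise well although they could memorise their
training data~\cite{Zhang2017}. A natural suspicion is that stochastic gradient
descent (SGD) renders surplus parameters harmless. The teacher-student model
puts this suspicion to a quantitative test. A student $\phi(w,x)$ with $K=M+L$
hidden units is trained with learning rate $\eta$ on the outputs of a teacher
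$\phi(B,x)$ with $M$ hidden units, corrupted by noise of variance $\sigma^2$.
How does the generalisation error
\begin{equation}
  \epsilon_g=\tfrac12\big\langle[\phi(w,x)-\phi(B,x)]^2\big\rangle
\end{equation}
depend on the number $L$ of surplus units?

Goldt et al.~\cite{Goldt2019a} answered this question for the fixed point of the
learning dynamics that emerges from the perfect student when a small noise is
switched on. Their main result, Eqs.~(13)--(15) of~\cite{Goldt2019a}, is that
the error of a sigmoidal network at this fixed point is
\begin{equation}\label{eq:source}
  \epsilon_g^*=\frac{\sigma^2\eta}{2\pi}f(M,L,\eta)+\cO(\sigma^3),
  \qquad f=L+\frac{M}{\sqrt3}+\cO(\eta),
\end{equation}
where $f$ is rational and grows at least linearly with $L$. They give a
companion formula for linear networks. Their derivation evaluates four families
of Gaussian integrals at general covariance, inserts an ansatz with eight order
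parameters, and expands the resulting equations. Both these equations and $f$
are too long to print and are supplied as a \emph{Mathematica} notebook.

\textbf{Main contributions.} We prove~\eqref{eq:source} for all $M$ and $L$ and
for every learning rate at which the fixed point exists, with an explicit $f$
and remainder $\cO(\sigma^4)$. Two observations remove the need for computer
algebra. First, if we expand \emph{before} averaging, the part of the student
orthogonal to the teacher obeys a closed linear equation and determines the
error on its own. The teacher-student overlaps never have to be computed.
Second, this equation involves only a random vector with independent entries,
and independence reduces it to two scalar equations.

The closest earlier simplification that we know is due to Milanesio, Ingrosso
and Osella~\cite{Milanesio2026}. They obtain the term of first order in $\eta$
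for $K=M$ from a Lyapunov equation, and leave $K\ne M$ to future work. For a
single output, their equation is our stationarity condition without its
fourth-moment term. We borrow the orthogonal overlap matrix from Arnaboldi et
al.~\cite{Arnaboldi2023}, who use it in the mean-field limit. The linear operator
that appears below is familiar from the least-mean-squares (LMS) algorithm; see
D\'efossez and Bach~\cite{Defossez2014}. Our proofs do not rely on results from
any of these papers.

Sec.~\ref{sec:setup} fixes the model. Sec.~\ref{sec:final} states the theorem
and contains the entire calculation. Sec.~\ref{sec:discussion} discusses its
scope and Sec.~\ref{sec:conclusion} concludes. The appendices justify the
large-input limit and the existence of the fixed point, both treated formally
in~\cite{Goldt2019a}, and examine its stability.

\section{Setup}\label{sec:setup}

\subsection{The student sees each noisy example once}

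Inputs $x\in\mathbb{R}^N$ are standard Gaussian. The student has weights
$w\in\mathbb{R}^{K\times N}$ and the teacher has fixed weights
$B\in\mathbb{R}^{M\times N}$. Their local fields are the vectors
$\lambda=wx/\sqrt N$ and $\nu=Bx/\sqrt N$, and their outputs are
$\phi(w,x)=\sum_kg(\lambda_k)$ and $\phi(B,x)=\sum_mg(\nu_m)$. The activation is
either sigmoidal, $g(s)=\erf(s/\sqrt2)$, or linear, $g(s)=s$. We write
\[
  \Delta=\phi(w,x)-\phi(B,x),\qquad \gamma=\big(g'(\lambda_k)\big)_{k\le K},
\]
so that $\epsilon_g=\av{\Delta^2}/2$. Step $\mu$ of SGD draws a fresh input $x$
and an independent label noise $\zeta\sim\mathcal N(0,\sigma^2)$. With weight
decay $\kappa\ge0$, the update is
\begin{equation}\label{eq:sgd}
  w^{\mu+1}=\Big(1-\frac\kappa N\Big)w^\mu-\frac{\eta}{\sqrt N}\,rx^\top,
  \qquad r=(\Delta-\zeta)\gamma .
\end{equation}

\subsection{The overlaps follow ordinary differential equations}

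The fields $(\lambda,\nu)$ are centred Gaussian with covariance
\[
  \Omega=\begin{pmatrix}Q&R\\R^\top&T\end{pmatrix},\qquad
  Q=\frac{ww^\top}N,\quad R=\frac{wB^\top}N,\quad T=\frac{BB^\top}N .
\]
Hence every average $\av{\cdot}$ over the fields is a function of $\Omega$. With
a dot for the derivative in the time $\alpha=\mu/N$, the equations of motion
are\footnote{Eq.~(12) of~\cite{Goldt2019a} prints the terms linear in $\eta$
  with the opposite sign. The explicit equations in its Appendix~A have the sign
  used here.}
\begin{subequations}\label{eq:eom}
\begin{align}
  \dot R&=-\kappa R-\eta\av{\Delta\gamma\nu^\top},\\
  \dot Q&=-2\kappa Q-\eta\av{\Delta(\gamma\lambda^\top+\lambda\gamma^\top)}
          +\eta^2\av{(\Delta^2+\sigma^2)\gamma\gamma^\top}.
\end{align}
\end{subequations}

\begin{proposition}\label{prop:ode}
  For any $K$, $M$ and $\Omega(0)\succeq0$, Eqs.~\eqref{eq:eom} have a unique
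  solution $\Omega(\alpha)\succeq0$, defined for all $\alpha\ge0$. If the
  initial overlaps of SGD tend to $\Omega(0)$ in probability as $N\to\infty$,
  then $\max_{\mu\le N\bar\alpha}|\Omega^\mu-\Omega(\mu/N)|\to0$ in probability
  for every fixed $\bar\alpha$.
\end{proposition}

These equations go back to Biehl and Schwarze~\cite{Biehl1995} and to Saad and
Solla~\cite{Saad1995}, and convergence was proved for bounded activations
in~\cite{Goldt2019b}. Appendix~\ref{app:ode} gives a short proof for
completeness.

\section{Asymptotic generalisation error of over-parameterised
  students}\label{sec:final}

As in~\cite{Goldt2019a}, we now take $\kappa=0$, $T=I$, $M\ge1$ and $L\ge0$. We
split the student's field into its projection on the teacher and a remainder,
\[
  \lambda=R\nu+z,\qquad z\sim\mathcal N(0,\Sigma),\qquad
  \Sigma=Q-RR^\top\succeq0,
\]
where $z$ is independent of $\nu$. Subtracting $\dot RR^\top+R\dot R^\top$ from
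$\dot Q$ gives
\begin{equation}\label{eq:Sigma}
  \dot\Sigma=-\eta\av{\Delta(\gamma z^\top+z\gamma^\top)}
  +\eta^2\av{(\Delta^2+\sigma^2)\gamma\gamma^\top}.
\end{equation}
The \emph{perfect student} copies the teacher with its first $M$ units and has
zero weights elsewhere. Thus it has $R=R_0=(I_M,0)^\top$ and $\Sigma=0$. We put
$\rho=R-R_0$ and measure the distance from it by $\delta=|\rho|+|\Sigma|$.

A \emph{perturbative fixed point} is a family of fixed points of~\eqref{eq:eom},
one for each small $\sigma>0$, with $\delta=\cO(\sigma^2)$. Its error
$\epsilon_g^*$ is the quantity computed in~\cite[Appendix~B.2]{Goldt2019a}.
Implied constants in expansions in $\sigma$ and $\delta$ may depend on $M$, $L$
and $\eta$.

\subsection{Sigmoidal networks}

The only integral we need is $\av{U^j}=(1+j)^{-1/2}$ for $U=e^{-\nu_1^2/2}$. It
gives $a=\av U=1/\sqrt2$, $b=\av{U^2}=1/\sqrt3$ and the covariances
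$v_{ij}=\Cov(U^i,U^j)$:
\[
  v_{11}=\frac1{\sqrt3}-\frac12,\qquad
  v_{12}=v_{21}=\frac12-\frac1{\sqrt6},\qquad
  v_{22}=\frac1{\sqrt5}-\frac13 .
\]
Set $t=\eta/\pi$ and
\begin{gather}
  p=b-tv_{22},\qquad q=p(1-4tv_{11})-(a-2tv_{12})^2,\qquad
  \Lambda=L+\frac{M-1}{2-4tv_{11}},\notag\\
  \tau=\frac1p\left(\frac13+
    \frac{(2bv_{12}-av_{22})^2\,t^2\Lambda}{pv_{11}+q\Lambda}\right),
  \qquad S=L+M\tau. \label{eq:S}
\end{gather}
For $0\le t\le2$, the polynomials $p\approx0.5774-0.1139\,t$ and
$q\approx0.0774-0.0330\,t+0.0016\,t^2$ are positive and decreasing, while
$\Lambda\ge0$ is non-decreasing in $t$ and in $L$. So $\tau$ is non-decreasing
in $t$ and in $L$, and it equals $1/\sqrt3$ at $t=0$. In particular, $tS$
increases strictly with $t$ and crosses $1$ at a unique $t_c\in(0,2)$. We write
$\eta_c(M,L)=\pi t_c$.

\begin{theorem}\label{thm:main}
  Let $g(s)=\erf(s/\sqrt2)$ and $0<\eta<\eta_c(M,L)$.
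  \begin{enumerate}
  \item[(i)] Every perturbative fixed point has
    \begin{equation}\label{eq:main}
      \epsilon_g^*=\frac{\sigma^2\eta}{2\pi}f(M,L,\eta)+\cO(\sigma^4),
      \qquad f=\frac{S}{1-tS}.
    \end{equation}
  \item[(ii)] The rational function $f$ increases with $\eta$, and
    $f=L+M/\sqrt3+\cO(\eta)$ as $\eta\to0$. If $L\ge1$, then also
    $\eta<\eta_c(M,L-1)$ and $f(M,L,\eta)\ge f(M,L-1,\eta)+1$.
  \item[(iii)] There is a perturbative fixed point with the permutation symmetry
    of the eight-parameter ansatz of~\cite{Goldt2019a}. It attracts, at an
    exponential rate, all states near the perfect student whose surplus units
    have equal weights.
  \end{enumerate}
  For $\eta\ge\eta_c(M,L)$ there is no perturbative fixed point.
\end{theorem}

Parts (i) and (ii) contain~\eqref{eq:source}, and we prove them now. The
statements about existence and attraction are proved in
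Appendix~\ref{app:exist}.

\begin{proof}[Proof of (i) and (ii)]
  \emph{Step 1: expand before averaging.} Let
  \[
    u=(e^{-\nu_1^2/2},\dots,e^{-\nu_M^2/2},1,\dots,1)^\top\in\mathbb{R}^K,
    \qquad A=\av{uu^\top}.
  \]
  With $h=\lambda-R_0\nu=\rho\nu+z$, we have
  \[
    \gamma=\sqrt{2/\pi}\;u+\cO(|h|),\qquad
    \Delta=\sqrt{2/\pi}\;u^\top h+\cO(|h|^2).
  \]
  All derivatives of $g$ are bounded and $\av{|h|^4}=\cO(\delta^2)$. Replacing
  the integrands in~\eqref{eq:Sigma} and in $\epsilon_g$ by their Taylor
  polynomials of degree three in $h$ therefore costs $\cO(\delta^2)$. Terms odd
  in $z$ average to zero. Each factor $\rho$ and each pair of factors $z$
  contributes $\cO(\delta)$. What remains is
  \begin{equation}\label{eq:linearised}
    \dot\Sigma=-4t\Big(\cL\Sigma-\frac{\eta\sigma^2}2A\Big)
    +\cO(\delta^2+\sigma^2\delta),\qquad
    \epsilon_g=\frac1\pi\tr(A\Sigma)+\cO(\delta^2),
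  \end{equation}
  where
  \begin{equation}\label{eq:L}
    \cL Y=\tfrac12(AY+YA)-t\av{(u^\top Yu)\,uu^\top}.
  \end{equation}
  Note that $\rho$ has dropped out. The operator $\cL$ acts on symmetric
  matrices and is self-adjoint for the inner product $\tr(YY')$.

  \emph{Step 2: solve two linear equations.} We claim that for $0\le t\le2$
  there is a symmetric matrix $X$ with
  \begin{equation}\label{eq:X}
    \cL X=(1-tS)A,\qquad \tr(AX)=S.
  \end{equation}
  Since $\av{u^\top Xu}=\tr(AX)$, it suffices to solve
  \begin{equation}\label{eq:centred}
    \tfrac12(AX+XA)=A+t\Cov(uu^\top,u^\top Xu)
  \end{equation}
  and to check the trace. Let $m\ne n$ denote indices up to $M$, and let $l,l'$
  denote indices above $M$, possibly equal. For two unknowns $c$ and $y$, take
  \[
    X_{mm}=c,\qquad X_{ml}=y,\qquad X_{mn}=d=\frac{ay}{1-2tv_{11}},\qquad
    X_{ll'}=\frac{1-May}{L}.
  \]
  If $L=0$ or $M=1$, some of these entries are absent. We still impose all the
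  equations below, which does no harm.

  Write $u=\bar u+\xi$ with $\bar u=\av u$. Then $\xi_1,\dots,\xi_M$ are
  independent and centred, $\xi_l=0$, and
  $A=\bar u\bar u^\top+v_{11}\diag(I_M,0)$. The vector $X\bar u$ has entry
  $\beta=ac+\Lambda y$ at each $m$ and entry $1$ at each $l$. Consequently
  \[
    u^\top Xu=\text{const}+\sum_m\big(cu_m^2+2\Lambda y\,u_m\big)
    +d\sum_{m\ne n}\xi_m\xi_n .
  \]
  By independence, $C_j=\Cov(u_m^j,u^\top Xu)=cv_{j2}+2\Lambda yv_{j1}$ for
  $j=1,2$. The $ll'$ entry of~\eqref{eq:centred} reads $1=1$, and the other
  entries read
  \begin{align*}
    mm:&& a\beta+v_{11}c&=b+tC_2,\\
    ml:&& \tfrac12(a+\beta+v_{11}y)&=a+tC_1,\\
    mn:&& a\beta+v_{11}d&=a^2+2t\,(aC_1+v_{11}^2d).
  \end{align*}
  By our choice of $d$, the third equation is $2a$ times the second. The first
  two are
  \[
    \begin{pmatrix}
      p&(a-2tv_{12})\Lambda\\
      a-2tv_{12}&v_{11}+(1-4tv_{11})\Lambda
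    \end{pmatrix}
    \begin{pmatrix}c\\y\end{pmatrix}=\begin{pmatrix}b\\a\end{pmatrix}.
  \]
  The determinant is $pv_{11}+q\Lambda>0$, and the solution is
  \[
    y=\frac{(2bv_{12}-av_{22})\,t}{pv_{11}+q\Lambda},\qquad
    c=\frac{b-(a-2tv_{12})\Lambda y}{p}.
  \]
  Hence $(AX)_{mm}=bc+a\Lambda y=\tau$ and $(AX)_{ll}=1$, which
  proves~\eqref{eq:X}.

  \emph{Step 3: read off the error.} At a perturbative fixed point,
  \eqref{eq:linearised} gives
  \begin{equation}\label{eq:stationary}
    \cL\Sigma=\tfrac12\eta\sigma^2A+\cO(\sigma^4).
  \end{equation}
  Take the inner product with $X$. By self-adjointness and~\eqref{eq:X},
  \[
    (1-tS)\tr(A\Sigma)=\tfrac12\eta\sigma^2S+\cO(\sigma^4).
  \]
  Since $\epsilon_g^*=\tr(A\Sigma)/\pi+\cO(\sigma^4)$, this is (i). For (ii),
  recall that $S=L+M/\sqrt3$ at $t=0$, that $S$ is non-decreasing in $t$, and
  that it grows by at least $1$ with each surplus unit. As long as $tS<1$, the
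  function $S/(1-tS)$ increases with $t$ and has slope at least $1$ in $S$.
\end{proof}

\subsubsection{Discussion}

The scaling with $L$ has a one-line explanation. At $t=0$ we have $\cL I=A$, so
$f=\tr A$. Each unit contributes its mean squared slope. Relative to a surplus
unit, which sits where the sigmoid is steepest, a unit matched to the teacher
contributes $1/\sqrt3$.

Step~3 applies verbatim to any solution of the stationarity equations truncated
at order $\sigma^2$. Our $f$ is therefore the function defined by the
calculation of~\cite{Goldt2019a}, although we have not compared it with the
notebook term by term. It reproduces the special cases reported there:
\begin{itemize}
\item With $S_0=L+M/\sqrt3$, we have $f=S_0+t(S_0^2+Mv_{22})+\cO(t^2)$. The
  first correction is thus quadratic in $L$.
\item For $M=1$ and $L=0$ we have $\Lambda=0$ and
  $f=1/\big(\sqrt3\,(1-t\sqrt{3/5})\big)$. This is the perceptron formula
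  of~\cite[Appendix~C]{Goldt2019a} at $T=1$.
\item For $\eta=1/K$ and $L\to\infty$, the coefficient $\eta f/(2\pi)$ tends to
  $1/(2\pi-2)$. This gives the height of the $M$-independent plateau plotted
  in~\cite[Appendix~B.2]{Goldt2019a}.
\end{itemize}

\subsection{Linear networks}

Here no expansion is needed.

\begin{proposition}\label{prop:linear}
  Let $g(s)=s$ and $0<\eta K<2$. For every $\sigma$ and every initial condition,
  \begin{equation}
    \lim_{\alpha\to\infty}\epsilon_g(\alpha)
    =\frac{\eta\sigma^2(L+M)}{4-2\eta(L+M)}.
  \end{equation}
\end{proposition}

\begin{proof}
  All entries of $\gamma$ equal $1$, and
  $2\epsilon_g=\sum Q_{ik}-2\sum R_{in}+\sum T_{nm}$. Summing the entries
  of~\eqref{eq:eom} gives
  $\dot\epsilon_g=-\eta K(2-\eta K)\,\epsilon_g+\eta^2K^2\sigma^2/2$.
\end{proof}

This is Eq.~(15) of~\cite{Goldt2019a}, with no remainder. It is also the
classical LMS calculation~\cite{Widrow1985}, because the sum of the rows of $w$
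performs LMS with learning rate $\eta K$.

\section{Discussion}\label{sec:discussion}

\subsection{The pole lies slightly below the classical maximal learning rate}

For $L=0$, a plot in~\cite[Appendix~B.2]{Goldt2019a} identifies the pole of $f$
with the rate $\eta_{\max}=\sqrt3\pi/(M-1+3/\sqrt5)$ of Saad and
Solla~\cite{Saad1995}. This is the solution of $tS=1$ when the second term of
$\tau$ in~\eqref{eq:S} is dropped. That term vanishes for $M=1$ and is positive
for $M\ge2$, where consequently $\eta_c<\eta_{\max}$. The difference is hard to
see in a plot: for $M=2$ the two values are about $2.307$ and $2.324$.

\subsection{Noise slowly separates the surplus units}\label{sec:saddle}

For $L\le1$, Theorem~\ref{thm:main}(iii) says that the fixed point is locally
attracting. For $L\ge2$, the restriction to equal surplus units cannot be
removed. Appendix~\ref{app:saddle} shows that two such units repel each other at
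a rate of order $\eta^2\sigma^2$. When $\delta=\cO(\sigma^2)$, this affects
$\dot\Sigma$ only at order $\sigma^4$, so a first-order calculation cannot see
it. Indeed, Step~3 shows that~\eqref{eq:main} holds at every state with
$\delta=\cO(\sigma^2)$ and $\dot\Sigma=\cO(\sigma^4)$. The repulsion is
consistent with the known drift of SGD towards flatter minima under label
noise~\cite{Blanc2019}.

\section{Concluding perspectives}\label{sec:conclusion}

Near the perfect student, the part of the network orthogonal to the teacher
behaves like an LMS filter whose input is the vector of slopes of the hidden
units. For an orthonormal teacher these slopes are independent, which is why the
error can be computed by hand at finite learning rate.

Like the calculation it replaces, Theorem~\ref{thm:main} is local. That
sigmoidal students reach this error from a random initialisation is supported
in~\cite{Goldt2019a} by simulations, as are the findings there on ReLU networks
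and finite training sets. We do not prove these observations. A global theory
would also have to follow the slow drift of Sec.~\ref{sec:saddle}.

\appendix

\begin{center}
  \LARGE\textbf{APPENDICES}
\end{center}

\section{Derivation of the equations of motion}\label{app:ode}

\subsection{Gaussian averages are smooth in the overlaps}\label{app:smooth}

Let $\omega\sim\mathcal N(0,\Omega)$, with $\Omega$ possibly singular, and let
$\Psi$ be smooth with all derivatives of polynomial growth. The identities of
Stein and Price state that
\begin{equation}\label{eq:stein}
  \av{\Psi\,\omega}=\Omega\av{\nabla\Psi},\qquad
  \frac{\mathrm d}{\mathrm ds}\av{\Psi}
  =\tfrac12\tr\big[(\Omega_1-\Omega_0)\av{\nabla^2\Psi}\big],
\end{equation}
the second along any segment $\Omega=(1-s)\Omega_0+s\Omega_1$ of covariance
matrices. The first is integration by parts in a standard Gaussian vector whose
image under $\Omega^{1/2}$ is $\omega$. The second follows from the first on
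writing $\omega=\sqrt{1-s}\,\omega_0+\sqrt s\,\omega_1$ with independent
$\omega_i\sim\mathcal N(0,\Omega_i)$. By iteration, all averages in this paper
are smooth functions of $\Omega$, and hence of $(R,\Sigma)$, up to the boundary
of the positive semidefinite cone.

\subsection{Proof of Proposition~\ref{prop:ode}}

By Stein's identity with $\omega=(\lambda,\nu)$, Eqs.~\eqref{eq:eom} take the
form
\[
  \dot\Omega=F(\Omega)=-G\Omega-\Omega G^\top+D .
\]
The student rows of $G$ are $\kappa(I_K,0)+\eta\av{\nabla_\omega(\Delta\gamma)}$,
the student block of $D$ is
$\eta^2\av{(\Delta^2+\sigma^2)\gamma\gamma^\top}\succeq0$, and all other entries
vanish. For both activations, $G$ is bounded, and $G$ and $D$ are Lipschitz
by~\eqref{eq:stein}. Extend them to all symmetric matrices by nearest-point
projection onto the cone. Then $F$ is locally Lipschitz with linear growth, so
there is a unique global solution. If $\Phi(\alpha,s)$ is the propagator of $-G$
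along this solution, then
\[
  \Omega(\alpha)=\Phi(\alpha,0)\Omega(0)\Phi(\alpha,0)^\top
  +\int_0^\alpha\Phi(\alpha,s)D(\Omega(s))\Phi(\alpha,s)^\top\mathrm ds\succeq0 .
\]

For convergence we use the standard martingale argument (see
e.g.~\cite{Darling2008}). One step of~\eqref{eq:sgd} gives exactly
\begin{align*}
  R^{\mu+1}&=\Big(1-\frac\kappa N\Big)R^\mu-\frac\eta N\,r\nu^\top,\\
  Q^{\mu+1}&=\Big(1-\frac\kappa N\Big)^2Q^\mu
  -\frac\eta N\Big(1-\frac\kappa N\Big)(r\lambda^\top+\lambda r^\top)
  +\frac{\eta^2}N\,\frac{|x|^2}N\,rr^\top .
\end{align*}
Stop the process at step $\lfloor N\bar\alpha\rfloor$, or earlier if
$|\Omega^\mu-\Omega(\mu/N)|$ exceeds $1$. Before stopping, $r$, $\lambda$ and
$\nu$ have bounded conditional moments of every order, and $|x|^2/N-1$ is
$\cO(N^{-1/2})$ in $L^4$. So each increment of $\Omega^\mu$ has conditional mean
$F(\Omega^\mu)/N+\cO(N^{-3/2})$ and conditional second moment $\cO(N^{-2})$.

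By Doob's inequality, the maximum norm $Z$ of the stopped martingale part is
$\cO(N^{-1/2})$ in $L^2$. The increments of the deterministic solution are
$F(\Omega(\mu/N))/N+\cO(N^{-2})$. The discrete Gr\"onwall inequality now bounds
$|\Omega^\mu-\Omega(\mu/N)|$, up to and including the stopping step, by a
constant times $|\Omega^0-\Omega(0)|+Z+N^{-1/2}$. This bound tends to zero in
probability, so the probability of stopping early tends to zero too.\qed

\section{Existence of the fixed point in the limit of small
  noise}\label{app:exist}

Here we complete the proof of Theorem~\ref{thm:main}. Let
$W\subseteq\mathbb{R}^K$ be the space of vectors whose last $L$ entries are
equal. The functions $1,u_1,\dots,u_M$ are linearly independent, so the values
of $u$ span $W$ and $A$ is positive definite on $W$. Let $\mathrm{Sym}(W)$ be
the space of symmetric matrices with columns in $W$. It contains $X$ and is
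preserved by $\cL$.

\subsection{The pole is the threshold of stability}

We have $\tr(Y\cL Y)=\tr(AY^2)-t\av{(u^\top Yu)^2}$. As in~\cite{Defossez2014},
$\cL$ is therefore positive definite on $\mathrm{Sym}(W)$ exactly when $t<t_*$,
where
\[
  \frac1{t_*}=\max_{0\ne Y\in\mathrm{Sym}(W)}
  \frac{\av{(u^\top Yu)^2}}{\tr(AY^2)} .
\]
Any maximiser satisfies $\cL Y=0$ at $t=t_*$. We now use the usual
Perron--Frobenius argument. Replacing $Y$ by $(Y^2)^{1/2}$ preserves the
denominator and does not decrease the numerator. So we can fix a maximiser
$Y\succeq0$, and then $\tr(AY)>0$.

At $t=t_c$, Eq.~\eqref{eq:X} gives $\cL X=0$ with $X\neq0$, so $t_*\le t_c$. At
$t=t_*$, it gives $0=\tr(X\cL Y)=(1-t_*S)\tr(AY)$. Hence $t_*=t_c$.

For $t\ge t_c$ we have $\cL Y=-(t-t_c)\av{(u^\top Yu)uu^\top}\preceq0$, so
$\tr(Y\cL\Sigma)\le0$ for every $\Sigma\succeq0$. This
contradicts~\eqref{eq:stationary} for small $\sigma>0$. Thus there is no
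perturbative fixed point when $\eta\ge\eta_c$.

\subsection{Below the pole, the flow contracts}

Let $t<t_c$. The students with equal surplus units form the closed convex cone
$\mathcal C$ of pairs $\theta=(\rho,\Sigma)$ with columns in $W$ and
$\Sigma\succeq0$. Equal units receive equal updates in~\eqref{eq:sgd}, so by
Proposition~\ref{prop:ode} the flow preserves $\mathcal C$. Write
$\dot\theta=V_\sigma(\theta)$, and let $J$ be the derivative of $V_0$ at
$\theta=0$, acting on the span of $\mathcal C$.

By Step~1, $J$ is block triangular. Its $\Sigma$ block is $-4t\cL$, which is
negative definite. The same expansion shows that its $\rho$ block is
$\rho\mapsto-2t\av{(u^\top\rho\nu)u\nu^\top}$. This map is self-adjoint and
negative definite as well. Indeed, $u$ is even in each $\nu_n$, so
\[
  \av{(u^\top\rho\nu)^2}=\sum_n\av{\nu_n^2\,(u^\top\rho_n)^2}>0
\]
unless all the columns $\rho_n\in W$ vanish.

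All eigenvalues of $J$ are thus negative. In the inner product
$(\theta,\theta')=\int_0^\infty e^{sJ}\theta\cdot e^{sJ}\theta'\,\mathrm ds$, we
have $(J\theta,\theta)=-|\theta|^2/2\le-2\chi\|\theta\|^2$ for some $\chi>0$. By
Appendix~\ref{app:smooth}, the derivative of $V_\sigma$ is continuous in
$(\theta,\sigma)$. So there is a closed ball $\mathcal B$ around $0$ in
$\mathcal C$ such that, for all small $\sigma$,
\[
  \big(V_\sigma(\theta)-V_\sigma(\theta'),\theta-\theta'\big)
  \le-\chi\|\theta-\theta'\|^2\qquad(\theta,\theta'\in\mathcal B).
\]
Since $V_\sigma(0)=\cO(\sigma^2)$, taking $\theta'=0$ gives
\begin{equation}\label{eq:inward}
  (V_\sigma(\theta),\theta)\le-\chi\|\theta\|^2+\cO(\sigma^2)\|\theta\|.
\end{equation}
For small $\sigma$, the flow therefore preserves $\mathcal B$ and contracts
distances in it by the factor $e^{-\chi\alpha}$. The flow maps commute, so by
Banach's theorem they have a unique common fixed point $\theta^*\in\mathcal B$,
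which attracts $\mathcal B$ exponentially. By~\eqref{eq:inward},
$\|\theta^*\|=\cO(\sigma^2)$.

Permuting the teacher's units together with the first $M$ units of the student
maps $\theta^*$ to a fixed point in $\mathcal C$ of size $\cO(\sigma^2)$, and
hence to itself. Permuting the surplus units also leaves it unchanged. These are
the symmetries that define the eight-parameter ansatz, which proves (iii).\qed

\section{The fixed point is unstable when there are two or more surplus
  units}\label{app:saddle}

This appendix is not needed for Theorem~\ref{thm:main}. Let $L\ge2$ and
$\sigma>0$. Stein's identity in $z$ turns~\eqref{eq:Sigma} into
\[
  \dot\Sigma=-\eta(H\Sigma+\Sigma H)
  +\eta^2\av{(\Delta^2+\sigma^2)\gamma\gamma^\top},\qquad
  H=\av{\gamma\gamma^\top+\Delta\diag g''(\lambda)}.
\]
Consider overlaps that are invariant under the exchange of the last two units, a
property that the flow preserves. Then $\psi=(0,\dots,0,1,-1)^\top$ is an
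eigenvector of $H$. If $\vartheta$ is its eigenvalue, then
\[
  \psi^\top\dot\Sigma\psi\ge-2\eta\vartheta\,\psi^\top\Sigma\psi .
\]
At $\theta^*$ we have $\lambda_{K-1}=\lambda_K$, so $\gamma^\top\psi=0$. Using
first $g''(s)=-sg'(s)$ and then $\dot Q_{KK}=0$, we find
\[
  \vartheta=\av{\Delta g''(\lambda_K)}=-\av{\Delta\gamma_K\lambda_K}
  =-\frac\eta2\av{(\Delta^2+\sigma^2)\gamma_K^2}<0 .
\]
By continuity, $\vartheta$ stays below a negative constant near $\theta^*$. If
we add any small positive multiple of $\psi\psi^\top$ to $\Sigma$, then
$\psi^\top\Sigma\psi$ grows exponentially until the state leaves that
neighbourhood. At $\theta^*$, the rate in the inequality above is
$-2\eta\vartheta=2\eta^2\sigma^2/\pi+\cO(\sigma^4)$.\qed

\end{document}
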